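# Joint Learning from Demonstration and Preference Goes Beyond the Demonstrator in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations and pairwise preferences are combined in the hope of obtaining a better policy than either source can give. Existing guarantees for this hope assume a near-optimal demonstrator, known features of the response, or an optimization oracle. We give an end-to-end guarantee with none of these. The optimal KL-regularized policy is assumed to be an unknown sequence model of rank $S$, such as a hidden Markov model, started from known features of the prompt. The demonstrator and the prompt distribution are arbitrary. In polynomial time we learn a reward model and its optimal policy, and this policy competes to within $\varepsilon$ with every policy whose *latent states* the demonstrator covers up to a factor $C$. The benchmark includes the demonstrator and the best of $C$ demonstrations. It can also include the global optimum when the demonstrator has exponentially small probability of producing a good response. For responses of length $T$, the algorithm uses $\widetilde O(CST/\varepsilon)$ demonstrations, whatever the size of the vocabulary. We prove that this number is optimal up to logarithmic factors among learners that make polynomially many comparisons.

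## 1 Introduction

A language model is usually aligned with three kinds of data: demonstrations, comparisons between responses, and unlabeled prompts. Reinforcement learning from human feedback (RLHF) consumes them in turn (Ouyang et al., 2022). Li et al. (2024) argued that this wastes information. They proposed Alignment with Integrated Human Feedback (AIHF), in which the reward and the policy are learned together from all the data. In their experiments the joint method does especially well when one source is scarce or poor, and its reward model stays accurate on the responses of the final policy.

Their convergence theorem does not explain these findings. It guarantees an approximate stationary point, and its constants grow with the number of states, which is exponential in the length of a response. The underlying question is whether an efficient algorithm can turn a few imperfect demonstrations and some comparisons into a policy that is provably good, and better than the demonstrator when there is room to improve.

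There are two obstacles. Good responses may be exponentially rare under both the reference policy and the demonstrator, so they must be assembled from parts of different demonstrations. Moreover, the learner does not know which features of a partial response matter, so it cannot tell which parts fit together.

**Contribution.** We answer the question for low-rank sequence models.

- Theorem 4.1 gives a polynomial-time algorithm that competes with every policy whose latent states are covered by an arbitrary demonstrator. It needs no optimization oracle and no conditioning or observability assumption. The learned reward is accurate on the responses of the learned policy.
- Theorem 4.2 shows that its $\widetilde O(CST/\varepsilon)$ demonstrations are necessary.

The algorithm never imitates the demonstrations. It uses their prefixes to decide where an estimate of the soft value function must be accurate, and it uses comparisons to build that estimate. The estimate defines a randomized sampler that is at least as good as the demonstrator, up to a small error. We then repeat the construction with the sampler as the demonstrator. Each round either improves the objective or shows that the sampler is close to an explicit policy.

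## 2 Preliminaries and Related Work

### 2.1 Notation

**Language Model.** Prompts $x$ come from a distribution $\rho$ on a countable set. Responses $y$ lie in $\Sigma^T$, where $A=|\Sigma|\ge2$. The history after $t$ tokens is $h_t=(x,y_{1:t})$, and $hv$ denotes the history $h$ followed by the string $v$. Total variation distance (TV) and KL divergence between policies are averaged over $x\sim\rho$. We write $a\in e^{\pm\zeta}b$ for $e^{-\zeta}b\le a\le e^{\zeta}b$.

**Human Feedback Data.** The learner receives $n$ independent demonstrations $x\sim\rho$, $y\sim\pi^{\rm E}(\cdot|x)$, and may draw further prompts from $\rho$. It may also submit two complete responses to the same prompt. The answers are independent and follow the Bradley–Terry–Luce model with an unknown reward $R$:
$$\mathbb P(y\succ y'\mid x)=\sigma\big(R(x,y)-R(x,y')\big),\qquad \sigma(z)=1/(1+e^{-z}).\tag{1}$$

### 2.2 The RLHF Pipeline

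Given a reference policy $\pi^0$ and a temperature $\beta\in(0,1]$, the objective of RLHF, and of the lower level of AIHF, is
$$L(\pi)=\mathbb E_{\pi}[R(x,y)]-\beta\,{\rm KL}(\pi\|\pi^0).\tag{2}$$
Put $w(x,y)=\pi^0(y|x)e^{R(x,y)/\beta}$ and $J(\pi)=L(\pi)/\beta=\mathbb E_\pi\log(w/\pi)$. The maximizer is $\pi^*(y|x)\propto w(x,y)$, and $L(\pi^*)-L(\pi)=\beta\,{\rm KL}(\pi\|\pi^*)$.

Foster et al. (2025) optimize (2) efficiently when the features of a response are known, in time governed by the coverage of $\pi^0$. Chen et al. (2025) allow general function classes under coverability, but require global optimization over those classes.

### 2.3 Joint Learning from Demonstration and Preference

Ibarz et al. (2018) and Li et al. (2024) show empirically that combining the two sources helps. Macuglia et al. (2025) prove regret bounds for an optimal demonstrator and a known trajectory embedding. Joshi et al. (2025) match an arbitrary demonstrator without comparisons, by keeping a weight for every reward in a finite class.

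The use of a demonstrator's states to guide dynamic programming goes back to Kakade and Langford (2002) and Bagnell et al. (2003); see also Song et al. (2023). Our coverage condition follows theirs. Those methods call a supervised learning oracle, and for our class the corresponding learning problem is part of the difficulty.

### 2.4 Other Approaches to Low-Rank Models

Learning hidden Markov models from samples is at least as hard as learning noisy parities (Mossel and Roch, 2005). Weighted automata can be learned from exact values and counterexamples (Beimel et al., 2000), but comparisons give only noisy values.

The closest work is that of Liu and Moitra (2025), who build on Kakade et al. (2023). They learn any low-rank distribution from samples *of that distribution*, conditioned on prefixes that the learner chooses. Golowich et al. (2025) learn models of low logit rank from their next-token logits. In alignment, either kind of access would require an expert who can already run $\pi^*$ from any prefix. Here nobody needs to be able to sample from $\pi^*$.

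We borrow the projection in relative entropy from Liu and Moitra (2025). Our backward pass is a form of sequential Monte Carlo, with resampling probabilities in the spirit of sensitivity sampling (Langberg and Schulman, 2010). It is related to approximate counting for known automata (Arenas et al., 2019). Alternating forward samples with backward value estimates appears in Guarniero et al. (2017). Lemma 4.1 is the variational bound of Naesseth et al. (2018).

## 3 Alignment with an Arbitrary Demonstrator

### 3.1 Formulation

**Assumption 1.** The reward takes values in $[0,1]$. The reference policy can be sampled and evaluated, and $\pi^0(y|x)\ge e^{-B}$ for a known $B\ge1$.

The last condition implies $B\ge T\log A$.

**Assumption 2 (Rank $S$).** There are a known map $\phi$ from prompts to $\mathbb R^S$, unknown real $S\times S$ matrices $W_{t,a}$, and an unknown $u\in\mathbb R^S$ such that
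$$\pi^*(y|x)\ \propto\ \phi(x)^\top W_{1,y_1}\cdots W_{T,y_T}\,u\ >\ 0.\tag{3}$$

The *latent state* of $h_t$ is $s(h_t)=(\phi(x)^\top W_{1,y_1}\cdots W_{t,y_t})^\top$. The learner does not observe it for $t\ge1$. By (3), there are vectors $\psi(v)$ and numbers $\kappa(x)>0$ with
$$w(h_tv)=\kappa(x)\,\langle s(h_t),\psi(v)\rangle\qquad\text{for all }v\in\Sigma^{T-t}.\tag{4}$$

Throughout, a *halfspace* is a set $\{s:\langle\theta,s\rangle>0\}$. The *latent coverage* $C(\pi)$ of a policy $\pi$ is the smallest $C\ge1$ such that
$$\mathbb P_\pi\big(s(h_t)\in\mathcal H\big)\le C\,\mathbb P_{\pi^{\rm E}}\big(s(h_t)\in\mathcal H\big)\quad\text{for all }t<T\text{ and all halfspaces }\mathcal H.\tag{5}$$
This condition concerns one time step at a time. It does not ask the demonstrator to produce the responses of $\pi$. Our goal is to compete in (2) with all policies that have $C(\pi)\le C$.

### 3.2 Special Cases

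**Latent-State Policies.** Assumption 2 holds if $\pi^*$ is a hidden Markov model with $S$ states whose initial distribution is linear in $\phi(x)$. No structure is then required of $\pi^0$.

**Automaton Rewards.** Suppose $\pi^0$ has the form (3) in dimension $S_0$, and $R$ is accumulated by an unknown deterministic automaton with $S_1$ states that reads the response. Then Assumption 2 holds with $S=S_0S_1$ at every temperature.

**Benchmarks.** We always have $C(\pi^{\rm E})=1$. Any rule that selects one of $k$ independent demonstrations has $C(\pi)\le k$. If $C(\pi^*)\le C$, the goal is global optimality.

### 3.3 Why Can Joint Learning Outperform the Demonstrator?

Take one prompt, a binary vocabulary and a uniform $\pi^0$. Divide the response into $H\ge3$ blocks of length $r$, each with a secret password. Let $R$ be the fraction of correct blocks and let $\beta=1/(2T)$. The optimal policy then has expected reward at least $1-2^{-r}$. Each demonstration gets one uniformly chosen block right and fills the others at random.

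Suppose supervised fine-tuning reproduces this demonstrator perfectly. A sampled response then has reward exactly $1/H$, except with probability at most $H2^{-r}$. Preference labels on polynomially many such responses are therefore fair coin flips with overwhelming probability. Selecting the best response gains almost nothing.

On the other hand, this instance has rank two. Up to a positive factor, the state is $(1,e^{2r}-1)$ while the current block agrees with its password, and $(1,0)$ otherwise. Whenever one of these two states is reachable, the demonstrator is in it with probability at least $1/H$. Hence $C(\pi^*)\le H$, and Theorem 4.1 finds a near-optimal policy in polynomial time.

Both sources are needed in general. Demonstrations from $\pi^{\rm E}=\pi^0$ say nothing about $R$, and Theorem 4.2 shows that polynomially many comparisons cannot replace demonstrations.

## 4 Proposed Algorithm

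Fix $C\ge1$ and $\varepsilon\in(0,1/2]$. For a sufficiently large absolute constant $c_0$, set $Q=\lceil c_0\,CSTAB/(\beta\varepsilon)\rceil$ and
$$\lambda=Q^{-7},\quad K=Q^{16},\quad \tau=Q^{-17},\quad\delta=Q^{-20},\quad N=Q^{22},\quad \zeta=Q^{-30},\quad M=Q^{105}.$$
We have not optimized these exponents. We take $\phi(x)$ and $\pi^0(y|x)$ to be rationals of polynomial length. We suppress rounding errors, for which the estimates below leave inverse-polynomial slack.

**Scores.** Fix a default response $y^\circ$. The first time a pair $(x,y)$ is needed, compare $y$ with $y^\circ$ a total of $O((\beta\zeta)^{-2}\log Q)$ times. Clip the win frequency to $[\sigma(-1),\sigma(1)]$ and apply $\sigma^{-1}$ to obtain $\widetilde R(x,y)$. Store the score $\widetilde w(x,y)=\pi^0(y|x)e^{\widetilde R(x,y)/\beta}$.

**Value Estimation Step.** A *guide set* $\mathcal G$ is a list of at most $2N$ prompt–response pairs. Let $h^i_t$ be the history of the $i$-th pair after $t$ tokens. A *sweep* builds sparse measures $c_t$ on the suffixes $\Sigma^{T-t}$, working backward from the unit mass $c_T$ on the empty string. Given $c_{t+1}$, define, for histories $h$ with $t$ tokens,
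$$c_t^+(av)=c_{t+1}(v)\ \ (a\in\Sigma),\qquad Z_t^+(h)=\sum_vc_t^+(v)\widetilde w(hv),\qquad f_h(v)=\frac{c_t^+(v)\widetilde w(hv)}{Z_t^+(h)}.\tag{6}$$
If $t=0$, stop. Otherwise let $\mu_t$ be the average of the distributions $f_{h_t^i}$. Draw $M$ independent suffixes from $\mu_t$, let $\widehat\mu_t$ be their empirical distribution, and set
$$c_t=c_t^+\,\widehat\mu_t/\mu_t\quad\text{on the support of }c_t^+.\tag{7}$$
All supports have size at most $AM$, so a sweep takes polynomial time. We denote the whole sweep by $c$, and write $Z_t(h)=\sum_vc_t(v)\widetilde w(hv)$ and $Z(x)=Z_0^+(x)$.

**Policy Improvement Step.** The guide set defines a *sampler* $\nu_{\mathcal G}$: on prompt $x$, run a fresh sweep and draw $y\sim f_x$. Thus $\nu_{\mathcal G}(y|x)=\mathbb E_cf_x(y)$.

**Lemma 4.1.** *For every guide set, $J(\nu_{\mathcal G})\ge\mathbb E_c\mathbb E_x\log Z(x)-\zeta$.*

Here and in the next two lemmas, the scores are accurate and normalized as in Appendix A.1.

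A single sweep also defines an autoregressive policy $\pi_c(a|h_t)=Z_{t+1}(h_ta)/Z_t^+(h_t)$. This is the law of the first token under $f_{h_t}$. Multiplying over $t$ gives
$$\pi_c(y|x)=\frac{\widetilde w(x,y)}{Z(x)}\prod_{t=1}^{T-1}\frac{Z_t(h_t)}{Z_t^+(h_t)}.\tag{8}$$
The factors in (8) are close to one on histories that resemble the guides. The policy $\pi_c$ can leave those histories, so it need not be good. The next lemma shows that whenever $\pi_c$ differs from the law of the guides, the sampler improves on that law.

Call $\mathcal G$ a *$\delta'$-net* for a policy $\nu$ if, for each $t<T$, every halfspace $\mathcal H$ with $\mathbb P_\nu(s(h_t)\in\mathcal H)>\delta'$ contains some $s(h^i_t)$. Put $\delta_0=\varepsilon/(16\,CT\log(8e/\varepsilon))$.

**Lemma 4.2.** *(a) If $\mathcal G$ is a $\delta_0$-net for $\pi^{\rm E}$ and a $\delta$-net for $\pi^0$, then $J(\nu_{\mathcal G})\ge-\tau$, and*
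$$J(\nu_{\mathcal G})\ge J(\pi)-\frac{\varepsilon}{4\beta}-\tau\qquad\text{whenever }C(\pi)\le C.$$
*(b) If $\mathcal G$ is a $\delta$-net for $\nu$, then*
$$J(\nu_{\mathcal G})\ge J(\nu)+2\,\mathbb E_c\,{\rm TV}(\nu,\pi_c)^2-\tau.$$

**Policy Extraction Step.** Both $\nu_{\mathcal G}$ and $\pi_c$ need new comparisons in order to generate. We now turn one sweep into a policy $\widehat\pi$ that needs none. Write $\mu[F]$ for the mean of $F$ under $\mu$. At each time $1\le t<T$, and for $\alpha\in[-1,1]^{|\mathcal G|}$, define
$$d_h=f_h/\mu_t,\qquad \ell_\alpha=\sum_i\alpha_i\,d_{h_t^i},\qquad b_\alpha=\max(\ell_\alpha,\lambda).$$
After $t$ tokens, $\widehat\pi$ holds a positive vector $q$ on the support of $c_t^+$. This vector stands in for $f_{h_t}$.

To initialize it, draw $Q^{110}$ fresh prompts during training. Find the vector $(\theta,(\theta_v)_v)$ of least Euclidean norm such that, for each of these prompts and each $v\in{\rm supp}\,c_0^+$,
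$$\langle\theta,\phi(x)\rangle\ge1,\qquad\langle\theta_v,\phi(x)\rangle\in e^{\pm3\zeta}f_x(v)\,\langle\theta,\phi(x)\rangle.\tag{9}$$
This is a convex quadratic program. On a new prompt, start from $q(v)=\langle\theta_v,\phi(x)\rangle$. If some entry is not positive, start from the all-ones vector instead.

To produce token number $t$, emit $a$ with probability proportional to $\sum_vq(av)$. If $t<T$, let $g$ be the distribution proportional to $v\mapsto q(av)$. It has the same support as $\widehat\mu_t$. Put $\gamma=\max(g/\widehat\mu_t,\lambda)$ and find $\alpha$ in the cube such that
$$\widehat\mu_t\big[(\ell_{\alpha'}-\ell_\alpha)\log(b_\alpha/\gamma)\big]\ge-\lambda\qquad\text{for all }\alpha'\in[-1,1]^{|\mathcal G|}.\tag{10}$$
The next vector is $q=\mu_tb_\alpha$. Appendix A.4 shows how to solve (10) deterministically in polynomial time.

The next lemma concerns *accurate* sweeps, which are defined in Appendix A.1. A sweep is accurate with probability at least $1-\delta$.

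**Lemma 4.3.** *Let $\mathcal G$ be a $\delta$-net for $\nu$ of size $N$. Let $c$ be an accurate sweep with ${\rm TV}(\nu,\pi_c)\le Q^{-7}$. With probability at least $1-1/Q$ over the fresh prompts, ${\rm TV}(\pi_c,\widehat\pi)\le Q^{-2}/2$.*

> **Algorithm 1.**
>
> 1. Let $\mathcal G_0$ consist of the $n$ demonstrations and $N$ samples from $\pi^0$ on fresh prompts.
> 2. For $k=1,\dots,K$, put $\nu_k=\nu_{\mathcal G_{k-1}}$. Let $\mathcal G_k$ consist of $N$ samples from $\nu_k$, each with its own prompt and its own sweep.
> 3. Draw $k$ uniformly from $\{1,\dots,K\}$. Run one more sweep with $\mathcal G_k$ and extract $\widehat\pi$.
> 4. Return $\widehat\pi$ and $\widehat R=\beta\log(\widehat\pi/\pi^0)$.

By construction $\widehat\pi$ is exactly optimal for $\widehat R$, so the pair satisfies the lower-level constraint of AIHF.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, and let $\rho$ and $\pi^{\rm E}$ be arbitrary. Algorithm 1 uses*
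$$n=O\Big(\frac{CST}{\varepsilon}\log^2\frac{CT}{\varepsilon}\Big)$$
*demonstrations, and ${\rm poly}(C,S,T,A,B,1/\beta,1/\varepsilon)$ prompts, comparisons and time. Its output can be sampled and evaluated in polynomial time without further feedback. With probability at least $0.9$,*
$$L(\widehat\pi)\ \ge\ \sup_{\pi:\,C(\pi)\le C}L(\pi)-\varepsilon,\tag{11a}$$
*and there is a function $V$ of the prompt alone such that*
$$\mathbb P_{\widehat\pi}\big(|\widehat R(x,y)+V(x)-R(x,y)|>\varepsilon\big)\le\varepsilon.\tag{11b}$$

The shift $V$ is unavoidable, because (1) does not identify it.

**Theorem 4.2.** *Let $S\ge7$, $C\ge1$, $m\ge0$ and $r=\lceil\log_2(40(m+2T))\rceil$. Suppose $T>r$ and $\varepsilon\le1/(33(r+2))$. There is a family of instances satisfying Assumptions 1 and 2, with $A=2$, $B=T+1$, $\beta=\Theta(1/r)$ and $C(\pi^*)\le C$, for which the following holds. Any learner that uses at most $m$ adaptive comparisons and*
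$$n\le c_1\frac{CST}{\varepsilon r^2}$$
*demonstrations has $L(\widehat\pi)<L(\pi^*)-\varepsilon$ with probability at least $0.8$ on some instance. Here $c_1>0$ is an absolute constant, and the learner may know $\rho$ and have unlimited time.*

The proofs are in the Appendix.

## 5 Conclusion

For low-rank models, demonstrations need not be good, and need not be drawn from the policy that we wish to learn. It is enough that they visit the relevant latent states. Comparisons then supply the rest in polynomial time, and the number of demonstrations is optimal up to logarithms.

The result is about what is possible in polynomial time, and the algorithm is not practical as it stands. Its polynomial has high degree, its comparisons are adaptive, and raters must judge responses assembled from fragments. We make no claim about the gradient algorithm of Li et al. (2024). Reducing the number of comparisons and allowing substantial misspecification are natural next questions.

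## A Appendix

Constants in $O(\cdot)$ are absolute and do not depend on $c_0$. Put
$$\Lambda=3(B+1/\beta+1)+(T+2)\log M,\qquad\xi=5T\zeta.$$
Since $B\ge T\log2$, for large $c_0$ we have $T\le\sqrt Q$ and $\Lambda\le Q$. The standard results that we use are stated in Appendix A.7.

### A.1 Useful Lemmas

We first fix the scores. Imagine that the comparisons for every pair $(x,y)$ are drawn in advance. The function $\sigma^{-1}$ is 6-Lipschitz on $[\sigma(-1),\sigma(1)]$. By Hoeffding's inequality, $\widetilde R(x,y)$ is within $\beta\zeta$ of $R(x,y)-R(x,y^\circ)$, except with a probability that we can make smaller than any fixed power of $1/Q$.

Replace each entry that fails this bound by its exact value. The algorithm reads polynomially many entries, and each new entry is independent of what came before. So with probability at least $0.99$ the replacement does not change the run. We analyze the modified table and condition on it.

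The algorithm uses scores only through the distributions $f_h$. These do not change when $\widetilde w$ is multiplied by a positive function of the prompt. We may therefore assume
$$\widetilde w\in e^{\pm\zeta}w\quad\text{everywhere}.\tag{12}$$
We have $e^{-B}\le w\le e^{1/\beta}$, and by (7) every nonzero weight in a sweep is at least $M^{-T}$. Hence, for every sweep, prompt and policy,
$$\log Z(x)\ge-\Lambda,\qquad J(\pi)\le1/\beta.\tag{13}$$

Call a sweep *accurate* if the following hold for all $1\le t<T$.

1. For each guide, $|\widehat\mu_t[d_{h_t^i}]-1|\le\zeta/2$.
2. For all $\alpha,\alpha'$ in the cube and $F\in\{b_\alpha,\ b_{\alpha'}\log b_\alpha\}$, we have $|\widehat\mu_t[F]-\mu_t[F]|\le\lambda$.

**Lemma A.1.** *For every guide set, a sweep is accurate with probability at least $1-\delta$.*

*Proof.* Condition on $c_{t+1}$. The functions above are then fixed, and the $M$ draws from $\mu_t$ are independent.

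The functions $d_{h_t^i}$ are nonnegative, have mean one, and sum to $|\mathcal G|\le2N$. By Hoeffding's inequality, $O(N^2\zeta^{-2}\log Q)$ draws give condition 1 with failure probability at most $\delta/(2T)$.

The functions in condition 2 are bounded by $O(N\log Q)$. They are $O(N^2/\lambda)$-Lipschitz in $(\alpha,\alpha')$ for the maximum norm. It therefore suffices to obtain accuracy $\lambda/2$ on a grid of size $e^{O(N\log Q)}$. This takes $O(N^3\lambda^{-2}\log^3Q)$ draws for the same failure probability.

Both sample sizes are below $M$. A union bound over $t$ finishes the proof. ∎

**Lemma A.2.** *Fix an accurate sweep and $1\le t<T$.*

*(a) There are two halfspaces, containing no guide state $s(h_t^i)$, such that $Z_t(h)\in e^{\pm5\zeta}Z_t^+(h)$ whenever $s(h)$ lies in neither.*

*(b) Suppose $|\mathcal G|=N$. There are $2S$ halfspaces, containing no guide state, such that whenever $s(h)$ lies in none of them, some $\alpha\in[-1,1]^N$ satisfies $|d_h-\ell_\alpha|\le\lambda$ pointwise.*

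*Proof.* Let $\bar Z_t,\bar Z_t^+,\bar f_h$ be defined with the same measures $c_t,c_t^+$, but with $w$ in place of $\widetilde w$. By (4), $\bar Z_t(h)=\kappa(x)z(s(h))$ and $\bar Z_t^+(h)=\kappa(x)z^+(s(h))$ for linear functionals $z$ and $z^+$. Both are positive on the states of all histories with $t$ tokens.

(a) By (7), $Z_t(h)/Z_t^+(h)=\widehat\mu_t[d_h]$. On the guides this ratio lies in $e^{\pm\zeta}$, so by (12) the ratio $z/z^+$ lies in $e^{\pm3\zeta}$. Hence the halfspaces $\{z-e^{3\zeta}z^+>0\}$ and $\{e^{-3\zeta}z^+-z>0\}$ contain no guide state. Outside them, a second use of (12) gives the claim.

(b) Apply Lemma A.4 to the normalized guide states $s/z^+(s)$, and let $p\le S$ be the dimension of their span. Extend the resulting basis to a basis of $\mathbb R^S$, with coordinate functionals $\chi_1,\dots,\chi_S$. No guide state lies in any of the halfspaces
$$\{\pm\chi_j-z^+>0\}\quad(j\le p),\qquad\{\pm\chi_j>0\}\quad(j>p).$$
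Outside them, $s(h)/z^+(s(h))$ is a combination of normalized guide states with coefficients $\alpha_i\in[-1,1]$. The vector $\bar f_h$ is a fixed linear function of the normalized state, so $\bar f_h=\sum_i\alpha_i\bar f_{h_t^i}$. Since $f\in e^{\pm2\zeta}\bar f$,
$$\Big|f_h-\sum_i\alpha_if_{h^i_t}\Big|\le2(e^{2\zeta}-1)\sum_i\bar f_{h_t^i}\le5\zeta N\mu_t\le\lambda\mu_t.\qquad∎$$

For an accurate sweep, define
$$\mathcal E=\big\{(x,y):\ Z(x)\,\pi_c(y|x)\in e^{\pm\xi}w(x,y)\big\}.$$
By (8) and (12), a pair belongs to $\mathcal E$ if its states avoid all the halfspaces of Lemma A.2(a). Together with (5), this gives
$$\begin{aligned}
\mathbb P_\nu(\mathcal E^c)&\le2T\delta&&\text{if $\mathcal G$ is a $\delta$-net for $\nu$},\\
\mathbb P_\pi(\mathcal E^c)&\le2TC\delta_0&&\text{if $\mathcal G$ is a $\delta_0$-net for $\pi^{\rm E}$ and $C(\pi)\le C$}.
\end{aligned}\tag{14}$$
The net property holds for all halfspaces at once, so it does not matter that these halfspaces depend on $\mathcal G$.

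### A.2 Proof of Lemma 4.1

Scores are positive, so $\mu_t$ is positive on the support of $c_t^+$. Thus (7) gives $\mathbb E[c_t\mid c_{t+1}]=c_t^+$. By induction, $\mathbb E\,c_0^+(y)=1$ for every $y\in\Sigma^T$.

Fix $x$, write $\nu=\nu_{\mathcal G}(\cdot|x)$, and draw a sweep and then $y\sim f_x$. The law of $y$ is $\nu$. By Jensen's inequality,
$$\mathbb E\log\frac{\nu(y)Z(x)}{\widetilde w(x,y)}\le\log\mathbb E_c\sum_yf_x(y)\frac{\nu(y)Z(x)}{\widetilde w(x,y)}=\log\sum_y\nu(y)\,\mathbb E\,c_0^+(y)=0.$$
Average over $x$ and apply (12). ∎

### A.3 Proof of Lemma 4.2

Fix an accurate sweep. Let $\eta\in(0,1)$ and $\pi_\eta=(\pi_c+\eta\pi^0)/(1+\eta)$. Let $\Lambda'\ge0$ and $U(x)=\max(\log Z(x),-\Lambda')$.

On $\mathcal E$ we have $w\le e^{\xi+U}\pi_c$. Everywhere we have $w\le e^{1/\beta}\pi^0$ and $U+\Lambda'\ge0$. Therefore
$$\log(w/\pi_\eta)\le U+\xi+\eta+\mathbf 1_{\mathcal E^c}\big(1/\beta+\Lambda'+\log(1/\eta)\big).$$
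Taking the expectation under any policy $\pi$ gives
$$J(\pi)+{\rm KL}(\pi\|\pi_\eta)\le\mathbb E_xU+\xi+\eta+\mathbb P_\pi(\mathcal E^c)\big(1/\beta+\Lambda'+\log(1/\eta)\big).\tag{15}$$

**Part (a).** Let $p(x)$ be the probability of $\mathcal E^c$ under $\pi^0(\cdot|x)$. By (14), $\mathbb E_xp\le2T\delta$. Sum the inequality $Z\pi_c\ge e^{-\xi}w\ge e^{-\xi}\pi^0$ over the responses in $\mathcal E$ to get $Z(x)\ge e^{-\xi}(1-p(x))$. Use this bound when $p\le1/2$, and (13) otherwise. It follows that
$$\mathbb E_x\max(-\log Z,0)\le\xi+2\Lambda\,\mathbb E_xp=O(Q^{-18}).\tag{16}$$

Now apply (15) with $\Lambda'=0$ and $\eta=\varepsilon/8$. If $C(\pi)\le C$, then by (14) its last term is at most $2TC\delta_0\log(8e/\varepsilon)/\beta=\varepsilon/(8\beta)$. Combining this with (16),
$$\mathbb E_x\log Z\ge\max\Big(0,\ J(\pi)-\frac{\varepsilon}{4\beta}\Big)-O(Q^{-18}).\tag{17}$$

**Part (b).** Apply (15) with $\pi=\nu$, $\Lambda'=\Lambda$ and $\eta=Q^{-18}$. By (13), $U=\log Z$. Pinsker's inequality and ${\rm TV}(\pi_c,\pi_\eta)\le\eta$ give ${\rm KL}(\nu\|\pi_\eta)\ge2\,{\rm TV}(\nu,\pi_c)^2-4\eta$. With (14), this yields
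$$\mathbb E_x\log Z\ge J(\nu)+2\,{\rm TV}(\nu,\pi_c)^2-O(Q^{-18}).\tag{18}$$

**Averaging over sweeps.** By (13), an inaccurate sweep violates (17) or (18) by at most $2\Lambda$. By Lemma A.1, this changes the average by at most $2\delta\Lambda$. Lemma 4.1 now gives both parts, since the total error is $O(Q^{-18})\le\tau$. ∎

### A.4 Proof of Lemma 4.3

**Solving (10).** Let $\Phi$ be an antiderivative of $\log\max(\cdot,\lambda)$ on $\mathbb R$. The function
$$F(\alpha)=\widehat\mu_t[\Phi(\ell_\alpha)-\ell_\alpha\log\gamma]$$
is convex, and its gradient is $(N^2/\lambda)$-Lipschitz. The left side of (10) equals $\langle\nabla F(\alpha),\alpha'-\alpha\rangle$. Lemma A.5 therefore solves (10) in $O(N^3/\lambda^2)$ deterministic iterations. In particular, $q$ is a function of the history, and $\widehat\pi$ can be evaluated.

For a history $h$, let $D(h)$ be the KL divergence from $f_h$ to the normalization of the vector $q$ held at $h$.

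**The initial vector.** We use the argument of Calafiore and Campi (2005). For any finite set of prompts, (9) is feasible: take $\theta_v$ to be a large common multiple of $c_0^+(v)\psi(v)$, and $\theta=\sum_v\theta_v$. Each prompt imposes one closed convex constraint in a space of dimension at most $S(AM+1)$.

Consider $Q^{110}+1$ independent prompts and their least-norm solution. The constraints have no point in common with the open ball of vectors of smaller norm. By Helly's theorem, some set of at most $S(AM+1)$ constraints already has this property. Deleting any other prompt leaves the solution unchanged. By exchangeability, a new prompt violates (9) with probability at most $S(AM+1)/Q^{110}\le Q^{-4}$.

By Markov's inequality, with probability at least $1-1/Q$ the violating prompts have $\rho$-mass at most $Q^{-3}$. On every other prompt, $D(x)\le6\zeta$.

**Conditioning on a token.** Let $h'=ha$ have $t$ tokens, with $1\le t<T$. By (6) and (7), conditioning $f_h$ on the first token $a$ gives the distribution $\widehat\mu_td_{h'}/\widehat\mu_t[d_{h'}]$. Let $D^-(h')$ be its KL divergence to $g$. Put $D^-=0$ on complete responses. The chain rule gives
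$$D(h)={\rm KL}\big(\pi_c(\cdot|h)\,\|\,\widehat\pi(\cdot|h)\big)+\sum_a\pi_c(a|h)D^-(ha),$$
where the first term compares the next-token distributions. Summing along a response,
$${\rm KL}\big(\pi_c(\cdot|x)\,\|\,\widehat\pi(\cdot|x)\big)=D(x)+\sum_{t=1}^{T-1}\mathbb E_{\pi_c}\big[D(h_t)-D^-(h_t)\mid x\big],\tag{19}$$
where the left side now compares the laws of complete responses.

**One projection.** Call $h$ *spanned* if $|d_h-\ell_{\alpha^*}|\le\lambda$ pointwise for some $\alpha^*$ in the cube. We claim that
$$D(h)-D^-(h)\le O(\lambda\Lambda)\qquad\text{if $h$ is spanned}.\tag{20}$$
Drop the index $t$. Write $d=d_h$ and $b=b_\alpha$, where $\alpha$ is the computed solution of (10). Since $\gamma\ge g/\widehat\mu$, the definitions give
$$D(h)=\mu\Big[d\log\frac db\Big]+\log\mu[b],\qquad D^-(h)\ge\frac{\widehat\mu[d\log(d/\gamma)]}{\widehat\mu[d]}-\log\widehat\mu[d].\tag{21}$$
We have $0\le d\le2N$ and $|d-b_{\alpha^*}|\le2\lambda$. Also $b,\gamma\in[\lambda,M]$, because $\widehat\mu\ge1/M$ on its support. Finally, $\widehat\mu[\gamma]\le1+\lambda$.

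Replacing $d$ by $b_{\alpha^*}$ changes $d\log(d/b)$ pointwise by $O(\lambda\Lambda)$. Accuracy of the sweep therefore gives
$$\mu[d\log(d/b)]\le\widehat\mu[d\log(d/b)]+O(\lambda\Lambda),\qquad|\widehat\mu[d]-1|\le5\lambda.\tag{22}$$
The quantity $\widehat\mu[d\log(d/\gamma)]$ lies between $-\widehat\mu[\gamma]$ and $\Lambda\widehat\mu[d]$, so it is $O(\Lambda)$ in absolute value. Hence (21) and (22) imply
$$D(h)-D^-(h)\le\log\mu[b]-\widehat\mu[d\log(b/\gamma)]+O(\lambda\Lambda).\tag{23}$$

Next, we have pointwise
$$\ell_\alpha\log(b/\gamma)\ \ge\ b\log(b/\gamma)\ \ge\ b-\gamma.$$
The first inequality is an equality where $\ell_\alpha\ge\lambda$. Elsewhere it holds because $\ell_\alpha<b=\lambda\le\gamma$. Using (10) with $\alpha'=\alpha^*$, we obtain
$$\begin{aligned}
\widehat\mu[d\log(b/\gamma)]&\ge\widehat\mu[\ell_{\alpha^*}\log(b/\gamma)]-\lambda\Lambda\\
&\ge\widehat\mu[b-\gamma]-\lambda-\lambda\Lambda\\
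&\ge\mu[b]-1-4\lambda\Lambda\ \ge\ \log\mu[b]-4\lambda\Lambda.
\end{aligned}$$
Together with (23), this proves (20).

**Summing the errors.** For any history, the range of the scores gives $d_h\le e^{2(B+1/\beta+2\zeta)}$. Also $\mu[b]/b\le N/\lambda$. So $D(h)-D^-(h)\le D(h)\le\Lambda$ even when $h$ is not spanned.

By Lemma A.2(b) and the net property, $h_t$ fails to be spanned with $\nu$-probability at most $2S\delta$. Its $\pi_c$-probability is therefore at most $2S\delta+Q^{-7}$. The integral of (19) over the prompts that satisfy (9) is thus at most
$$6\zeta+O(T\lambda\Lambda)+T\Lambda(2S\delta+Q^{-7})=O(Q^{-5}).$$
Pinsker's and Jensen's inequalities give ${\rm TV}(\pi_c,\widehat\pi)\le Q^{-3}+O(Q^{-5/2})\le Q^{-2}/2$. ∎

### A.5 Proof of Theorem 4.1

The algorithm runs $KN+1$ sweeps and solves one quadratic program. Its output solves (10) at most $T$ times per response. This proves the claims about time, prompts and comparisons.

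Apply Lemma A.3 with a union bound over $t$. With probability at least $0.99$, a sample of $n=O(S\delta_0^{-1}\log(1/\delta_0))$ demonstrations is a $\delta_0$-net for $\pi^{\rm E}$. This is within the stated bound, and $n\le N$.

Apply the same lemma to each later sample, conditionally on the earlier guide sets. With probability at least $0.99$, the set $\mathcal G_0$ is also a $\delta$-net for $\pi^0$, and every $\mathcal G_k$ is a $\delta$-net for $\nu_k$. Fix guide sets with all these properties, and put $\nu_{K+1}=\nu_{\mathcal G_K}$.

We have $J(\nu_1)\ge-\tau$ by Lemma 4.2(a), and $J(\nu_{K+1})\le1/\beta$. Summing Lemma 4.2(b) gives
$$\frac1K\sum_{k=1}^K\mathbb E_c\,{\rm TV}(\nu_k,\pi_c)^2\le\frac{1/\beta+\tau}{2K}+\frac\tau2\le Q^{-15},$$
where the sweep in the $k$-th term uses $\mathcal G_k$.

By Markov's inequality and Lemma A.1, the index and sweep of step 3 satisfy the hypotheses of Lemma 4.3, except with probability $1/Q+\delta$. So, except with a further probability $1/Q$,
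$${\rm TV}(\pi_c,\widehat\pi)\le Q^{-2}/2,\qquad{\rm TV}(\nu_k,\widehat\pi)\le Q^{-2}.\tag{24}$$
All failure probabilities, including that of the scores, add up to less than $0.1$.

**Proof of (11a).** The quantity $J$ is the mean of $\log w$ plus the mean entropy of the response. The range of $\log w$ has length at most $B+1/\beta$. By (24), Lemma A.6 and Jensen's inequality,
$$|J(\widehat\pi)-J(\nu_k)|\le(2B+1/\beta)Q^{-2}+2/Q\le3/Q.$$
Both parts of Lemma 4.2 now give, for every $\pi$ with $C(\pi)\le C$,
$$J(\widehat\pi)\ge J(\pi)-\frac{\varepsilon}{4\beta}-K\tau-\frac3Q=J(\pi)-\frac{\varepsilon}{4\beta}-\frac4Q.$$
Multiplying by $\beta$ proves (11a).

**Proof of (11b).** Take $V(x)=\beta\log Z(x)$. By (14) and (24), $\mathbb P_{\widehat\pi}(\mathcal E^c)\le2T\delta+Q^{-2}$.

Wherever $|\log(\widehat\pi/\pi_c)|>\varepsilon/2$, we have $|\widehat\pi-\pi_c|\ge\varepsilon\widehat\pi/4$. By (24), this event has $\widehat\pi$-probability at most $4/(\varepsilon Q^2)$.

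The two probabilities sum to at most $\varepsilon$. Outside the two events,
$$|\widehat R+V-R|=\beta\,\big|\log(\widehat\pi Z/w)\big|\le\beta(\xi+\varepsilon/2)\le\varepsilon.\qquad∎$$

### A.6 Proof of Theorem 4.2

**The instances.** Let $P=\lfloor(S-4)/3\rfloor$ and $H=\lfloor T/(r+1)\rfloor$. Divide the first $H(r+1)$ positions into $H$ slots. For $j\le H$ and $z\in\{0,1\}^r$, let $y(j,z)$ be the string with $1z$ in slot $j$ and zeros elsewhere.

Let $\pi^0$ be the equal mixture of the uniform law on these strings and the uniform law on $\{0,1\}^T$. All strings $y(j,z)$ have the same mass $p_0$, and $Hp_0\in[2^{-r-1},2^{-r}]$. Define $\beta$ by $(e^{1/\beta}-1)Hp_0=1$. Then $r\log2\le1/\beta\le r+2$, so $\omega:=33\varepsilon/\beta\le1$.

Prompt $0$ has probability $1-\omega$ and reward zero. Each prompt $x\in\{1,\dots,P\}$ has probability $\omega/P$. Draw independent uniform passwords $z_{x,j}$. Give reward one to the $H$ *target* responses $y(j,z_{x,j})$ of prompt $x$, and zero to all other responses.

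For $x\ge1$, the policy $\pi^*(\cdot|x)$ is the equal mixture of $\pi^0$ and the uniform law on the targets. Let $\pi^{\rm E}=\pi^*/C+(1-1/C)\pi^0$, so that $C(\pi^*)\le C$.

The uniform law on $\{0,1\}^T$ needs one hidden state. The uniform law on the strings $y(j,z)$ needs three: before, inside and after the marked slot. The targets of each prompt need three more. Thus Assumption 2 holds in dimension $3P+4\le S$, and the initial vector $\phi(x)$ does not depend on the passwords.

**Most targets are missed.** Suppose $n\le CPH/(10\omega)$. This threshold is of order $CST/(\varepsilon r^2)$. Fix a pair $(x,j)$. A demonstration comes from the mixture component of its target with probability $\omega/(2CPH)$. So some demonstration does with probability at most $1/20$.

Consider a modified experiment in which such demonstrations are replaced by a fixed pair, and raters give this target reward zero. Everything the learner sees in the modified experiment is independent of $z_{x,j}$. It therefore submits the target for comparison with probability at most $2m2^{-r}$. At most $4H$ responses have mass $1/(4H)$ or more under $\widehat\pi(\cdot|x)$, so the target is among them with probability at most $4H2^{-r}$. These two probabilities sum to at most $1/20$.

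The two experiments can be coupled to agree unless the target's component is drawn or the target is compared. Say that the target is *missed* if it has mass below $1/(4H)$ under $\widehat\pi(\cdot|x)$. In the true experiment, each target is then missed with probability at least $0.9$. By Markov's inequality, at least half of all targets are missed with probability at least $0.8$.

**The loss.** Each target has mass at least $1/(2H)$ under $\pi^*$. If half of them are missed, the total variation distance between $\widehat\pi(\cdot|x)$ and $\pi^*(\cdot|x)$ is at least $1/8$ on average over $x\ge1$. Pinsker's and Jensen's inequalities give
$$L(\pi^*)-L(\widehat\pi)=\beta\,{\rm KL}(\widehat\pi\|\pi^*)\ge\beta\omega/32>\varepsilon.$$
This holds with probability at least $0.8$ over random passwords, and hence for some fixed choice of them. ∎

### A.7 Auxiliary Lemmas

**Lemma A.3** (Blumer et al., 1989). *Consider a class of sets of VC dimension at most $S$, such as the halfspaces $\{s:\langle\theta,s\rangle>0\}$ of $\mathbb R^S$. Let $\delta',p\in(0,1/2]$. With probability at least $1-p$, a sample of $O\big((S\log(1/\delta')+\log(1/p))/\delta'\big)$ independent points meets every set in the class whose probability exceeds $\delta'$.*

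**Lemma A.4** (Awerbuch and Kleinberg, 2008). *Every finite family of vectors contains a basis of its span in which all members of the family have coordinates in $[-1,1]$.*

**Lemma A.5** (Jaggi, 2013). *Let $F$ be convex with an $L_0$-Lipschitz gradient on a compact convex set of diameter $\Delta$. Within $O(1+L_0\Delta^2/\lambda)$ iterations, the Frank–Wolfe method visits a point $\alpha$ such that $\langle\nabla F(\alpha),\alpha'-\alpha\rangle\ge-\lambda$ for all feasible $\alpha'$. Each iteration, and each test of this condition, takes one gradient evaluation and one linear optimization over the set.*

**Lemma A.6** (Audenaert, 2007). *If two distributions on a finite set $\mathcal Y$ are at total variation distance $\iota$, their entropies differ by at most $\iota\log|\mathcal Y|+h_2(\iota)$, where $h_2(\iota)\le2\sqrt\iota$ is the binary entropy.*
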